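# A Path-Following Algorithm with Convergent Iterates for Nonlinear Locally $P_*$ Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao and Li gave a path-following method for solvable nonlinear $P_*$ complementarity problems whose accumulation points are solutions. We present a method whose entire sequence of iterates converges to a maximally complementary solution. We assume only that a solution exists and that the mapping is continuously differentiable and $P_*$ on each bounded subset of the nonnegative orthant. The $P_*$ constant may depend on the subset and need not be known. Each iteration solves one linear system. If the Jacobian is locally Lipschitz, the residual is at most $\varepsilon$ after $O(\varepsilon^{-1}\log\varepsilon^{-1})$ iterations. A second linear system per iteration gives a companion sequence that also converges to a maximally complementary solution. It does so Q-quadratically if, near its limit, the Jacobian is Lipschitz and a local error bound holds. Finally, we give $C^\infty$ $P_*$ problems in two variables on which the iterates of Zhao and Li, and the path they follow, have no limit.

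**Key words.** Nonlinear complementarity problems, path-following algorithms, $P_*$-mappings, convergence of iterates, maximal complementarity, error bounds.

## 1. Introduction

Given $f:R^n\to R^n$, the nonlinear complementarity problem (NCP) asks for a vector $x$ with
$$x\ge0,\quad f(x)\ge0,\quad x^Tf(x)=0.$$
Its solution set is denoted by $S^*$. For $\kappa\ge0$, we say that $f$ is $P_*(\kappa)$ on a set if, for all $x,u$ in that set,
$$\sum_{i=1}^n d_i+\kappa\sum_{i=1}^n\max\{d_i,0\}\ge0,\quad\text{where } d_i=(x_i-u_i)(f_i(x)-f_i(u)).\tag{1}$$
A $P_*$-mapping is one that is $P_*(\kappa)$ on $R^n$ for some $\kappa$; the case $\kappa=0$ is monotonicity. We call $f$ *locally $P_*$* if for every $R>0$ it is $P_*(\kappa_R)$ on $[0,R]^n$ for some $\kappa_R$. The growth of $\kappa_R$ is not restricted. Put
$$I=\{i:x_i^*>0\text{ for some }x^*\in S^*\},\quad J=\{i:f_i(x^*)>0\text{ for some }x^*\in S^*\}.$$
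A solution $x$ is *maximally complementary* if $x_I>0$ and $f_J(x)>0$.

For linear $P_*$ problems there is an extensive interior-point theory, from Kojima et al. [10] to the recent bounds of Ma, Végh and Vladu [12]. The complexity results for nonlinear problems in [9, 13] require a strictly feasible point and special smoothness conditions. Zhao and Li [21, 22] dispensed with strict feasibility by means of the *regularized central path*
$$(x,y)>0,\quad Xy=\theta a,\quad y=(1-\theta)(f(x)+\theta^px)+\theta b,\quad\theta\in(0,1),\tag{2}$$
where the vectors $a>0$ and $b$ and the exponent $p>0$ are fixed. Their main theorem says that, for suitable parameters, their algorithm has accumulation points on every solvable, continuously differentiable $P_*$ problem, and that these points are solutions.

Other approaches to solvable $P_*$ problems include the homogeneous model of Yoshise [20] and the smoothing method of Huang and Xu [8] (see [7] for the monotone case). Regularization and proximal methods handle $P_0$ problems with a nonempty bounded solution set [4, 17, 19]. As far as we know, the global results for these nonmonotone nonlinear classes concern residuals or accumulation points. Convergence of the iterates has needed further assumptions, such as the existence of a least element of $S^*$ in [22].

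For monotone problems, convergence of the iterates is provided by the proximal point method [14] and its Newton-type variants [16]. Dan, Yamashita and Fukushima [1] obtained fast local convergence in that case without uniqueness or nondegeneracy. The convergence proofs rest on the fact that an exact proximal step does not increase the distance to any solution. Nonmonotone extensions such as [2] impose a weak Minty condition to recover a property of this kind. Inequality (1) only bounds the factor by which the distance can grow.

In this paper we work with the mapping
$$\mathcal H(x,y;\theta,z,\alpha)=\begin{pmatrix}Xy-\theta\alpha e\\ y-f(x)-\theta(x-z)\end{pmatrix},\tag{3}$$
where $z\in R^n$ is called the *anchor* and $\alpha\in(0,1]$ the *weight*. For fixed $(z,\alpha)$, its positive zeros form a path of the type (2) with $p=1$. Our algorithm keeps a list of anchors. It adds an anchor when the current point stays close to the last one, and otherwise returns to the preceding anchor. For a continuously differentiable, locally $P_*$ mapping with $S^*\ne\emptyset$, we prove the following.

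- The entire sequence of Newton iterates converges to a maximally complementary solution (Theorem 3.1).
- If $\nabla f$ is locally Lipschitz, the residual is at most $\varepsilon$ after $O(\varepsilon^{-1}\log\varepsilon^{-1})$ iterations. For $P_*(\kappa)$-mappings the bound is explicit, with polynomial dependence on $n$ and $\kappa$ (Theorem 3.2).
- A companion sequence, costing one more linear system per iteration, also converges to a maximally complementary solution. It does so Q-quadratically if $\nabla f$ is Lipschitz and an error bound holds near its limit (Theorem 4.1). The superlinear result in [22] requires a unique, strictly complementary solution.

Thus both the hypothesis and the convergence statement of the main theorem of [22] are improved. A change of algorithm is necessary for this, since the iterates of [22] can fail to converge (Theorem 5.1).

To see that the class of problems is larger, consider
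$$f(x)=(x_1-x_2,\ 1-\exp(x_1-x_2),\ x_3)^T.\tag{4}$$
On $[0,R]^3$, the first two products in (1) have the form $\xi_1$ and $c\xi_2$, with $\xi_1+\xi_2\ge0$ and $\exp(-R)\le c\le\exp(R)$. Hence $f$ is locally $P_*$, with $1+\kappa_R=\exp(R)$. The points $(t+2,1,0)$ and $(t,0,0)$, with $t\to\infty$, show that no single $\kappa$ works. The solution set $\{(t,t,0):t\ge0\}$ is unbounded, and there is neither a strictly feasible point nor a strictly complementary solution. All three results apply to this problem.

Section 2 states the algorithm and shows that it is well defined. Section 3 treats global convergence and complexity, and Section 4 the local rate. Section 5 contains the examples of nonconvergence, and Section 6 some closing remarks.

*Notation.* Vector inequalities and minima are componentwise. We write $X=\mathrm{diag}(x)$, $e$ for the vector of ones, $E$ for the identity matrix, and $u\circ v$ for the componentwise product. The norm $\|\cdot\|$ is Euclidean, and $\nabla f$ is the Jacobian of $f$. Whenever a constant $\kappa$ has been chosen, $K=\sqrt{1+\kappa}$.

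## 2. A path-following algorithm

For comparison, we first record the result to be improved. It is not used in Sections 2–4.

**Theorem 2.1** [22, Theorems 3.3 and 3.6]. *Let $f$ be a continuously differentiable $P_*$-mapping with $S^*\neq\emptyset$. Let the algorithm of [22] follow (2) in a neighborhood of width $\beta$, where $0<\beta<\min_ia_i$.*

*(i) If $p\le1$ or $S^*$ is bounded, the iterates have accumulation points, and all of them are solutions.*

*(ii) If $p>1$ and $\beta<\min_ib_i$, the iterates are bounded and their accumulation points are maximally complementary solutions.*

Throughout Sections 2–4, $f$ is continuously differentiable on $R^n$ and locally $P_*$. We use (1) mostly in the following form. If a vector $d$ satisfies the inequality in (1), then
$$d\le\xi-\eta,\quad \xi\ge0,\quad\eta\ge0\quad\Longrightarrow\quad e^T\eta\le K^2e^T\xi.\tag{5}$$
This holds because $\max\{d_i,0\}\le\xi_i$. Inequality (1) also gives the $P_0$ property: for distinct $x,u\ge0$ there is an index $i$ with $x_i\ne u_i$ and $d_i\ge0$.

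Given $(x,y)>0$, $\theta>0$, $z\in R^n$ and $\alpha\in(0,1]$, write
$$h=\|\mathcal H(x,y;\theta,z,\alpha)\|/\theta,\qquad\zeta=x-(y-f(x))/\theta.$$
By (3), we have $\|\zeta-z\|\le h$, $\ x^Ty\le\theta(n\alpha+\sqrt n\,h)$, and
$$\|(Xy,\ y-f(x))\|\le\theta\,(h+\sqrt n+\|x-z\|).\tag{6}$$
The left-hand side of (6) is the *residual* of $(x,y)$; it is also the stopping measure in [22]. We call $(x,y)$ *centered* if $h\le\alpha/2$. A centered point satisfies $Xy\ge\frac12\theta\alpha e$.

The first lemma shows that an anchor near a solution, with a small weight, keeps centered points near that solution for every $\theta$. It is a variant of [22, Lemma 3.1]. For matrices, a sharp resolvent bound of this kind is given in [12, Theorem 1.1].

**Lemma 2.1.** *Let $x^*\in S^*$, and let $f$ be $P_*(\kappa)$ on a set containing $x$ and $x^*$. Put $\Gamma=K\big(\|z-x^*\|+h+(n\alpha+\sqrt n\,h)^{1/2}\big)$. Then*
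$$\|x-x^*\|\le\Gamma,\qquad(x^*)^Ty+f(x^*)^Tx\le\theta\Gamma^2.\tag{7}$$
*If $(x,y)$ is centered, then*
$$\Gamma\le K(\|z-x^*\|+2\sqrt{n\alpha}).\tag{8}$$

*Proof.* Since $f(x)=y-\theta(x-\zeta)$ and $x_i^*f_i(x^*)=0$, the product $(x_i-x_i^*)(f_i(x)-f_i(x^*))$ equals
$$\Big[x_iy_i+\frac\theta4(\zeta_i-x_i^*)^2\Big]-\Big[x_i^*y_i+f_i(x^*)x_i+\theta\Big(x_i-\frac{\zeta_i+x_i^*}2\Big)^2\Big].$$
Both brackets are nonnegative, so (5) yields
$$\frac{(x^*)^Ty+f(x^*)^Tx}\theta+\Big\|x-\frac{\zeta+x^*}2\Big\|^2\le K^2\Big(\frac{x^Ty}\theta+\frac{\|\zeta-x^*\|^2}4\Big).\tag{9}$$
The right-hand side is at most $\Gamma^2$. It also follows from (9) that
$$\|x-x^*\|\le\tfrac{1+K}2\|\zeta-x^*\|+K\sqrt{x^Ty/\theta}\le\Gamma.$$
Finally, (8) follows from $h\le\alpha/2\le\sqrt{n\alpha}/2$ and $\frac12+\sqrt{3/2}<2$. □

Lemma 2.1 does not by itself bound $x$, because $\kappa$ depends on the size of $x$. The next lemma removes this difficulty.

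**Lemma 2.2.** *Suppose that $S^*\ne\emptyset$. For every $C>0$ there is an $\bar R$ such that $\|x\|_\infty\le\bar R$ whenever $(x,y)>0$, $\theta>0$, $\alpha\in(0,1]$, $\|z\|\le C$ and $h\le C$.*

*Proof.* Fix $x^*\in S^*$. We have $\|\zeta\|\le2C$ and $c_i:=x_iy_i/\theta\le1+C$. Define
$$\psi_i(t)=t-\zeta_i-\frac{c_i}{\max\{t,x_i\}},\qquad G_i(u)=f_i(u)+\theta\psi_i(u_i).$$
Then $G$ is continuous, $G(x)=0$, and $(t-t')(\psi_i(t)-\psi_i(t'))\ge(t-t')^2$. For $t\ge0$,
$$-(t-x_i^*)\psi_i(t)\le\tfrac14(\zeta_i-x_i^*)^2+c_i\le C_1:=\tfrac14(2C+\|x^*\|)^2+1+C.$$

Let $R\ge R_0:=\|x^*\|_\infty+1$ and $\gamma(R)=(1+\kappa_R)nC_1$. We claim that *if $\|x\|_\infty>R$, then some component of $x$ lies in $(R,R+\gamma(R)]$.*

By Brouwer's theorem, there is a $u\in[0,R]^n$ equal to the projection of $u-G(u)$ onto $[0,R]^n$. With $g=G(u)$, this means
$$(t-u_i)g_i\ge0\quad\text{for all }t\in[0,R]\text{ and all }i.\tag{10}$$
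For each $i$,
$$\begin{aligned}(u_i-x_i^*)(f_i(u)-f_i(x^*))&=(u_i-x_i^*)(g_i-\theta\psi_i(u_i))-u_if_i(x^*)\\&\le\theta C_1-(x_i^*-u_i)g_i.\end{aligned}$$
The numbers $(x_i^*-u_i)g_i$ are nonnegative by (10), and their sum is at most $\theta\gamma(R)$ by (5). If $g_i<0$, then (10) gives $u_i=R\ge x_i^*+1$, and hence $|g_i|\le\theta\gamma(R)$.

Suppose that $\|x\|_\infty>R$. Then $x\ne u$, and the $P_0$ property gives an index $i$ with
$$-(x_i-u_i)g_i=(x_i-u_i)(G_i(x)-G_i(u))\ge\theta(x_i-u_i)^2>0.$$
By (10), $x_i>R$. Therefore $g_i<0$ and $x_i-R\le|g_i|/\theta\le\gamma(R)$. This proves the claim.

Now set $R_{j+1}=R_j+\gamma(R_j)$. If $\|x\|_\infty>R_n$, then each of the $n+1$ disjoint intervals $(R_j,R_{j+1}]$, $0\le j\le n$, contains a component of $x$. This is impossible, so we may take $\bar R=R_n$. □

We now state the algorithm. The index $k$ counts Newton iterations, which are grouped into *stages* $s=0,1,\dots$. The algorithm keeps a list $(z^0,\alpha_0),\dots,(z^m,\alpha_m)$, whose last pair is called *active*. We omit a stopping test in order to study the infinite sequence.

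**Algorithm 2.1.** Choose $\tau_0\in(0,1]$, and put $\theta_s=2^{-s}$ and $\tau_s=\tau_0/(s+1)$.

*Step 1 (Initial step).* Choose $z^0\in R^n$ and $(x^0,y^0)>0$ with $X^0y^0\ge\frac12\tau_0e$. Set $\alpha_0=\tau_0$ and $k=s=m=0$.

*Step 2.* With $H=\mathcal H(\cdot,\cdot\,;\theta_s,z^m,\alpha_m)$, solve
$$H(x^k,y^k)+\nabla H(x^k,y^k)(\Delta x,\Delta y)=0.\tag{11}$$

*Step 3.* Find the largest $\lambda\in\{1,\frac12,\frac14,\dots\}$ for which $(x,y)=(x^k,y^k)+\lambda(\Delta x,\Delta y)$ satisfies
$$(x,y)>0,\qquad Xy\ge\tfrac12\theta_s\tau_se,\tag{12}$$
$$\|H(x,y)\|\le(1-\lambda/2)\|H(x^k,y^k)\|.\tag{13}$$
Set $(x^{k+1},y^{k+1})=(x,y)$ and $k:=k+1$.

*Step 4.* If $\|H(x^k,y^k)\|>\theta_s\alpha_m/2$, go to Step 2.

*Step 5 (End of stage $s$).* If $m=0$, or if $m\ge1$ and
$$\|x^k-z^m\|\le2^{-m}\alpha_{m-1},\tag{14}$$
append $(z^{m+1},\alpha_{m+1})=(x^k,\tau_{s+1})$ and set $m:=m+1$. Otherwise delete $(z^m,\alpha_m)$ and set $m:=m-1$. In both cases set $s:=s+1$ and go to Step 2.

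One admissible start is $\tau_0=1$, $x^0=y^0=e$, $z^0=f(e)$, for which $H(x^0,y^0)=0$.

Steps 2–4 are a safeguarded damped Newton method of a standard kind (compare [11] and the corrector in [22]). The new element is Step 5. The weight of a pair is set by the time at which it is created, while the radius in (14) is set by the preceding pair. Successive attempts to follow a given pair therefore face the same radius with ever smaller weights.

During stage $s$ we have $m\le s$, and
$$\tau_s\le\alpha_m\le\dots\le\alpha_0\le1,\qquad\alpha_j\le\tau_j\quad(0\le j\le m).\tag{15}$$
By (14), $\|z^{i+1}-z^i\|\le2^{-i}\alpha_{i-1}$ for $1\le i<m$. Summing gives
$$\|z^l-z^{j+1}\|\le2^{-j}\alpha_j\qquad(0\le j<l\le m).\tag{16}$$

The line search rests on the following estimates.

**Proposition 2.1.** *Let $0<\tau\le\alpha\le1$, $\theta>0$, $(x,y)>0$ and $Xy\ge\frac12\theta\tau e$. Let $f$ be $P_*(\kappa)$ in a neighborhood of $x$. Then the Newton system for $H=\mathcal H(\cdot,\cdot\,;\theta,z,\alpha)$ at $(x,y)$ has a unique solution, and*
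$$\|\Delta x\circ\Delta y\|\le K^2\theta h^2/\tau,\qquad\|\Delta x\|^2\le2K^2h^2/\tau.\tag{17}$$
*Put $\omega(\lambda)=\|f(x+\lambda\Delta x)-f(x)-\lambda\nabla f(x)\Delta x\|$. A step $\lambda\in(0,1]$ satisfies (12) and (13), with $(\theta,\tau)$ in place of $(\theta_s,\tau_s)$, provided that*
$$2\lambda K^2h^2\le\tau^2,\qquad\frac{\lambda K^2h^2}\tau+\frac{\omega(\lambda)}{\lambda\theta}\le\frac h2.\tag{18}$$

*Proof.* Write $H(x,y)=(v,\theta g)$. The Newton system is
$$Y\Delta x+X\Delta y=-v,\qquad\nabla f(x)\Delta x=\Delta y-\theta(\Delta x-g).$$
For any solution, $\Delta x_i\Delta y_i=\xi_i-\eta_i$, where
$$\xi_i=\frac{v_i^2}{4x_iy_i},\qquad\eta_i=\frac{(y_i\Delta x_i-x_i\Delta y_i)^2}{4x_iy_i}.$$
Hence
$$d_i:=\Delta x_i(\nabla f(x)\Delta x)_i=\big[\xi_i+\theta g_i^2/4\big]-\big[\eta_i+\theta(\Delta x_i-g_i/2)^2\big].$$
Apply (1) to $x+t\Delta x$ and $x$, divide by $t^2$, and let $t\to0$. This shows that $d$ satisfies the inequality in (1). The first brackets sum to at most $\|v\|^2/(2\theta\tau)+\theta\|g\|^2/4\le\theta h^2/(2\tau)$. By (5),
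$$e^T\eta+\theta\|\Delta x-g/2\|^2\le K^2\theta h^2/(2\tau).$$
Thus $\|\Delta x\circ\Delta y\|\le e^T(\xi+\eta)\le K^2\theta h^2/\tau$ and $\|\Delta x\|\le h/2+Kh/\sqrt{2\tau}$, which give (17). The same computation with $(v,g)=0$ shows that the homogeneous system has only the zero solution. So the Newton matrix is nonsingular.

For $t\in[0,\lambda]$, the first inequality in (18) gives
$$\begin{aligned}(x_i+t\Delta x_i)(y_i+t\Delta y_i)&=(1-t)x_iy_i+t\theta\alpha+t^2\Delta x_i\Delta y_i\\&\ge\tfrac12\theta\tau+t\theta\big(\tau/2-tK^2h^2/\tau\big)\ge\tfrac12\theta\tau.\end{aligned}$$
No factor vanishes on $[0,\lambda]$, so (12) holds. Moreover,
$$\|H(x+\lambda\Delta x,y+\lambda\Delta y)\|\le(1-\lambda)\theta h+\lambda^2\|\Delta x\circ\Delta y\|+\omega(\lambda).$$
Together with (17) and the second inequality in (18), this gives (13). □

Iteration $k$ is the one that leads from $(x^k,y^k)$ to $(x^{k+1},y^{k+1})$. We write $h_k=\|H(x^k,y^k)\|/\theta_s$, with the $H$ and $s$ of that iteration.

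**Proposition 2.2.** *Algorithm 2.1 is well defined and each stage is finite, whether or not the NCP has a solution.*

*Proof.* The conditions (12) hold initially, are preserved by Step 3, and remain true when $s$ increases. By (15), Proposition 2.1 applies at every iteration. If $h_k=0$, then $\lambda=1$ is accepted. Otherwise (18) holds for small $\lambda$, because $\omega(\lambda)=o(\lambda)$.

Suppose that stage $s$ is infinite. In this stage, $h_k$ is nonincreasing and exceeds $\alpha_m/2$. The mapping $H$ is unchanged if $f$ is replaced by $f-f(0)$ and $z^m$ by $z^m-f(0)/\theta_s$. The NCP for $f-f(0)$ has the solution $0$, so Lemma 2.2 shows that the iterates $x^k$ are bounded.

One $\kappa$ therefore serves for all of them, and the directions $\Delta x$ are bounded by (17). Since $\nabla f$ is uniformly continuous on compact sets, $\omega(\lambda)/\lambda\to0$ uniformly in $k$. By (18), the step sizes are bounded away from zero. Then (13) gives $h_k\to0$, a contradiction. □

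## 3. Global convergence and properties of the limit point

Let $(\hat z^s,\hat\alpha_s)$ be the active pair of stage $s$, and let $(\hat x^s,\hat y^s)$ be the iterate with which that stage ends. By Step 4, this *end point* is centered for $(\theta_s,\hat z^s,\hat\alpha_s)$. We need two lemmas before the main theorem.

**Lemma 3.1.** *If iteration $k$ belongs to stage $s\ge1$, then*
$$h_k\le3\sqrt n\max\{\hat\alpha_{s-1},\hat\alpha_s\}+2\|\hat x^{s-1}-\hat z^{s-1}\|+\|\hat x^{s-1}-\hat z^s\|.\tag{19}$$
*If $S^*\ne\emptyset$, then the anchors, the numbers $h_k$ and the iterates $x^k$ are bounded.*

*Proof.* By (13), it suffices to prove (19) for the first iteration of the stage, which starts at $(\hat x^{s-1},\hat y^{s-1})$. At this point the mapping $H$ of stage $s-1$ has norm at most $\theta_s\hat\alpha_{s-1}$. The mapping of stage $s$ differs from it there by
$$\theta_s\big((2\hat\alpha_{s-1}-\hat\alpha_s)e,\ \ 2(\hat x^{s-1}-\hat z^{s-1})-(\hat x^{s-1}-\hat z^s)\big).$$
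This gives (19).

Let $S^*\neq\emptyset$. By Lemma 2.2, the points $\hat x^s$ from stages with $m=0$ are bounded. By (16) with $j=0$, every anchor other than $z^0$ is within distance $1$ of such a point. So the anchors are bounded, and Lemma 2.2 bounds all the points $\hat x^s$. Now (19) bounds $h_k$, and Lemma 2.2 bounds all the $x^k$. □

Consequently, for each $x^*\in S^*$, Lemma 2.1 applies to all iterates with a single constant $K$.

Call a pair on the list *permanent* if it is never deleted. The next proof follows the pattern of finite-injury arguments in computability theory [15]: once the earlier positions have settled, the next one changes only finitely often.

**Lemma 3.2.** *If $S^*\ne\emptyset$, then every position $j\ge0$ of the list is eventually occupied by a permanent pair $(\bar z^j,\bar\alpha_j)$.*

*Proof.* The pair in position $0$ is permanent. Suppose that position $j$ receives a permanent pair $(\bar z^j,\bar\alpha_j)$ and that position $j+1$ never does.

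The pair $(\bar z^j,\bar\alpha_j)$ is active in the first stage of its existence. Each stage in which it is active ends by appending a pair. That pair is later deleted, and $(\bar z^j,\bar\alpha_j)$ becomes active again. So it is active in an infinite set $T$ of stages.

By Lemma 3.1 and (6), the sequence $\{\hat x^s\}_{s\in T}$ has an accumulation point $x^*\in S^*$. Take $K$ for this $x^*$. Since $\tau_s\to0$, there is an $s\in T$ with
$$(K+1)\big(\|\hat x^s-x^*\|+2\sqrt{n\tau_{s+1}}\big)\le2^{-j-1}\bar\alpha_j.$$
At the end of stage $s$, the pair $(\hat x^s,\tau_{s+1})$ is placed in position $j+1$. In any later stage $t$ in which it is active, (7) and (8) give
$$\|\hat x^t-\hat x^s\|\le\|\hat x^t-x^*\|+\|x^*-\hat x^s\|\le2^{-j-1}\bar\alpha_j.$$
Thus (14) holds in every such stage. The pair is never deleted, a contradiction. □

We can now prove the main result.

**Theorem 3.1.** *Let $f$ be continuously differentiable and locally $P_*$, and let $\{(x^k,y^k)\}$ be generated by Algorithm 2.1.*

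*(i) If $S^*\ne\emptyset$, the entire sequence converges to $(\bar x,f(\bar x))$, where $\bar x$ is a maximally complementary solution.*

*(ii) If $S^*=\emptyset$, the sequence $\{x^k\}$ is unbounded.*

*Proof.* (i) By (16), $\|\bar z^l-\bar z^{j+1}\|\le2^{-j}\bar\alpha_j$ for $l>j$. So the permanent anchors converge to some $\bar x$, and
$$\|\bar z^{j+1}-\bar x\|\le2^{-j}\bar\alpha_j.\tag{20}$$
Let $s_j\ge j$ be the stage at whose end the permanent pair in position $j+1$ is appended. The active pair of that stage is $(\bar z^j,\bar\alpha_j)$, and $\hat x^{s_j}=\bar z^{j+1}$. By (6) and Lemma 3.1, the residuals of these end points tend to zero. Hence $\bar x\in S^*$.

In every stage $s>s_j$, relations (15), (16) and (20) give $\|\hat z^s-\bar x\|\le2^{1-j}$ and $\hat\alpha_s\le\tau_{j+1}$. Therefore $\hat z^s\to\bar x$ and $\hat\alpha_s\to0$. By (7) and (8) with $x^*=\bar x$, we get $\hat x^s\to\bar x$. Then (19) shows that $h_k\to0$. Applying (7) to every iterate now gives $x^k\to\bar x$, and (6) gives $y^k\to f(\bar x)$.

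It remains to prove maximal complementarity. Let $x^*\in S^*$ be arbitrary. By (7) and (8), there is a constant $\bar\Gamma>0$ such that, for all $j$,
$$(x^*)^T\hat y^{s_j}+f(x^*)^T\hat x^{s_j}\le\theta_{s_j}\bar\Gamma^2.$$
Centering gives $\hat x_i^{s_j}\hat y_i^{s_j}\ge\theta_{s_j}\bar\alpha_j/2$. As in the argument of Güler and Ye [6], we combine the two inequalities and obtain, with $c=1/(2\bar\Gamma^2)$,
$$\hat x^{s_j}\ge c\,\bar\alpha_jx^*,\qquad\hat y^{s_j}\ge c\,\bar\alpha_jf(x^*).\tag{21}$$

These lower bounds tend to zero, but the distance to the limit tends to zero faster. By (20), $\|\hat x^{s_j}-\bar x\|=o(\bar\alpha_j)$. By (6), (20) and the local Lipschitz continuity of $f$,
$$\|\hat y^{s_j}-f(\bar x)\|=O(\theta_{s_j})+O(2^{-j}\bar\alpha_j)=o(\bar\alpha_j).$$
Here we used $\bar\alpha_j\ge\tau_{s_j}$ and $\theta_s/\tau_s\to0$. So (21) yields
$$\bar x_i\ge\bar\alpha_j\big(cx_i^*-o(1)\big),\qquad f_i(\bar x)\ge\bar\alpha_j\big(cf_i(x^*)-o(1)\big).$$
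Taking one sufficiently large $j$, we see that $x_i^*>0$ implies $\bar x_i>0$, and that $f_i(x^*)>0$ implies $f_i(\bar x)>0$. Since $x^*$ was arbitrary, $\bar x$ is maximally complementary.

(ii) If $\{x^k\}$ is bounded, so are the anchors. By (6), every accumulation point of $\{\hat x^s\}$ is then a solution. □

**Remark 3.1.** For $p<1$, the accumulation points in [22] have a scaled least-norm property. We do not claim this for $\bar x$. It can be incompatible with maximal complementarity, as $f\equiv0$ shows. However, if $f$ is $P_*(\kappa)$ on $R^n_+$ and $S^*\ne\emptyset$, then
$$\|\bar x-z^0\|\le\tfrac{1+K}2\,\mathrm{dist}(z^0,S^*)+4K\sqrt{n\tau_0}.$$
Indeed, (9) at the end point of stage $s_0$ gives $\|\bar z^1-\zeta\|\le\frac{1+K}2\|\zeta-x^*\|+K\sqrt{3n\tau_0/2}$ for every $x^*\in S^*$. It remains to use $\|\zeta-z^0\|\le\tau_0/2$ and $\|\bar x-\bar z^1\|\le\tau_0$. In particular, for monotone $f$ and $z^0=0$, the norm of $\bar x$ exceeds the least norm by at most $4\sqrt{n\tau_0}$.

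We turn to the number of iterations. Suppose that $S^*\ne\emptyset$ and that $\nabla f$ is locally Lipschitz. By Lemma 3.1, there are constants $\kappa\ge0$, $M\ge0$ and $B\ge1$ such that, for every iteration $k$ and its stage $s$:

- $f$ is $P_*(\kappa)$ in a neighborhood of $x^k$;
- $\nabla f$ is $M$-Lipschitz on the closed unit ball around $x^k$;
- $h_k\le B$ and $\sqrt n+\|x^k-\hat z^s\|\le B$.

**Theorem 3.2.** *Let $f$ be locally $P_*$ with a locally Lipschitz Jacobian, and let $S^*\ne\emptyset$. Let $\kappa,M,B$ be as above, $\varepsilon\in(0,1)$, and $N=\lceil\log_2(2B/\varepsilon)\rceil$.*

*(i) The residual of $(x^k,y^k)$ is at most $\varepsilon$ for all*
$$k\ge10(1+\kappa)B^2\Big(\frac{N^3}{\tau_0^2}+\frac{4MN}{\tau_0\varepsilon}\Big).\tag{22}$$

*(ii) If $f$ is $P_*(\kappa)$ on $R^n_+$ and $x^*$ is a solution nearest to $z^0$, one may take*
$$B=3K\max\{7K^2(\|z^0-x^*\|+5\sqrt n),\ h_0\},$$
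*with $M$ a Lipschitz constant of $\nabla f$ on the ball of radius $B$ around $x^*$.*

*Proof.* (i) Fix a stage, write $\theta=\theta_s$ and $\tau=\tau_s$, and put
$$\Lambda=\frac{2K^2}\tau\Big(\frac B\tau+\frac M\theta\Big).$$
Let $\lambda\in(0,1]$ satisfy $\lambda\Lambda h_k\le1$. By (17), $\lambda\|\Delta x\|\le1$, and hence $\omega(\lambda)\le M\lambda^2K^2h_k^2/\tau$. It follows that
$$2\lambda K^2h_k^2\le\frac{2K^2B}\Lambda\le\tau^2,\qquad\frac{\lambda K^2h_k^2}\tau+\frac{\omega(\lambda)}{\lambda\theta}\le\frac{\lambda\Lambda h_k^2}2\le\frac{h_k}2.$$
So (18) holds, and Step 3 accepts either $\lambda=1$ or some $\lambda\ge1/(2\Lambda h_k)$.

By (13), each iteration therefore reduces $h$ either by a factor of at least two or by an amount of at least $1/(4\Lambda)$. The stage ends at the latest when an iteration produces $h\le\tau/2$. Its length is thus at most
$$4\Lambda B+\lceil\log_2(2B/\tau)\rceil\le5\Lambda B\le10K^2B^2\Big(\frac1{\tau_s^2}+\frac{M2^s}{\tau_s}\Big).$$
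Sum over $s<N$, using $1/\tau_s\le N/\tau_0$ and $2^N\le4B/\varepsilon$. The total is at most the right-hand side of (22). Any later iteration belongs to a stage $s\ge N$, and (6) bounds its residual by $2B\theta_N\le\varepsilon$.

(ii) Put $d_0=\|z^0-x^*\|$, $D=K^2(d_0+5\sqrt n)$ and $\bar h=\max\{7D,h_0\}$. By (7), (8) and (16), all anchors are within $K(d_0+3\sqrt n)$ of $x^*$. By (7) and (8) again, all points $\hat x^s$ are within $D$ of $x^*$. Then (13) and (19) give $h_k\le\bar h$ for all $k$. Finally, (7) gives
$$\|x^k-x^*\|\le K(D+\bar h+\sqrt n+\bar h/2)\le2K\bar h.$$
Hence $B=3K\bar h$ and the stated $M$ have the required properties. □

For affine $f$ we have $M=0$, and (22) is $O(\log^3\varepsilon^{-1})$. Methods designed for linear problems have better bounds [10, 12]. The use of (22) is for nonlinear $f$, where it needs only an ordinary Lipschitz condition and no strictly feasible point.

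## 4. Local quadratic convergence

Near a maximally complementary solution, the NCP reduces to a smooth system of equations, even if the solution is degenerate or not isolated. Theorem 3.1 allows us to exploit this. We identify the system by the technique of Facchinei, Fischer and Kanzow [3], and apply the Levenberg–Marquardt step analyzed by Yamashita and Fukushima [18]. A combination of this kind was used for monotone problems in [1].

Let $r(x)=\|\min\{x,f(x)\}\|$ and $\rho(x)=\mathrm{dist}(x,S^*)$. We use the following assumption at a solution $\bar w$.

**Condition 4.1.** *In a neighborhood of $\bar w$, the Jacobian $\nabla f$ is Lipschitz and $\rho(w)\le c\,r(w)$ for some constant $c$.*

The hypotheses of [22, Theorem 4.1] imply this condition. They include the Lipschitz condition, and they force the solution $x^*$ to be strictly complementary with $\nabla f(x^*)_{II}$ nonsingular. Then $\min\{x,f(x)\}$ is a local diffeomorphism at $x^*$. Problem (4) violates those hypotheses, but satisfies Condition 4.1 at every maximally complementary solution.

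Define
$$\mathcal I(x)=\{i:x_i>\sqrt{r(x)}\},\qquad\mathcal J(x)=\{i:f_i(x)>\sqrt{r(x)}\}.$$
Let $F_k(w)$ be the vector with components $w_i$ for $i\notin\mathcal I(x^k)$ and $f_i(w)$ for $i\notin\mathcal J(x^k)$. Let $F_*$ be defined in the same way from $I$ and $J$. The *Levenberg–Marquardt step* for a mapping $F$ at $w$ is $d=0$ if $F(w)=0$ or $F$ has no components. Otherwise it is the solution of
$$\big(\nabla F(w)^T\nabla F(w)+\|F(w)\|^2E\big)d=-\nabla F(w)^TF(w).\tag{23}$$

**Algorithm 4.1.** Run Algorithm 2.1, and set $w^0=x^0$ and $\delta_0=\frac14\sqrt{r(x^0)}$. After iteration $k$, carry out the following steps.

*Step 1.* Compute the Levenberg–Marquardt step $d^k$ for $F_k$ at $w^k$, and put $w^+=w^k+d^k$.

*Step 2.* If $\mathcal I(x^{k+1})=\mathcal I(x^k)$, $\mathcal J(x^{k+1})=\mathcal J(x^k)$ and
$$\max\{\|d^k\|,\ \|f(w^+)-f(w^k)\|,\ r(w^+)\}\le\delta_k,\tag{24}$$
set $w^{k+1}=w^+$ and $\delta_{k+1}=\delta_k/2$. Otherwise *restart*: set $w^{k+1}=x^{k+1}$ and $\delta_{k+1}=\frac14\sqrt{r(x^{k+1})}$.

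Each $w^{k+1}$ costs at most two linear systems, namely (11) and (23).

**Lemma 4.1.** *Let $\bar w$ be a maximally complementary solution satisfying Condition 4.1. There are a neighborhood $U$ of $\bar w$ and a constant $C$ with the following property. For every $w\in U$, we have $\mathcal I(w)=I$ and $\mathcal J(w)=J$, and the Levenberg–Marquardt step $d$ for $F_*$ at $w$ satisfies*
$$\max\{\|d\|,\|f(w+d)-f(w)\|,r(w+d)\}\le C\rho(w),\qquad\rho(w+d)\le C\rho(w)^2.\tag{25}$$

*Proof.* The mapping $F_*$ vanishes on $S^*$. The sets $I$ and $J$ are disjoint, and near $\bar w$ we have $w_I>0$ and $f_J(w)>0$. Comparing components gives $r(w)\le\|F_*(w)\|$ there. Thus, near $\bar w$,
$$\rho(w)/c\le r(w)\le\|F_*(w)\|=O(\rho(w)).\tag{26}$$
The components of $F_*(w)$ are therefore $O(r(w))$, while $w_I$ and $f_J(w)$ stay away from zero. This proves the assertion about the index sets.

If $\rho(w)=0$, then $d=0$ and (25) holds. Otherwise $d$ minimizes
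$$\|F_*(w)+\nabla F_*(w)d\|^2+\|F_*(w)\|^2\|d\|^2.$$
Let $w^*$ be a solution nearest to $w$. At $w^*-w$, this function is $O(\rho(w)^4)$, by (26) and the Lipschitz continuity of $\nabla F_*$. Using (26) again, we obtain
$$\|d\|=O(\rho(w)),\qquad\|F_*(w)+\nabla F_*(w)d\|=O(\rho(w)^2).$$
Hence $\|F_*(w+d)\|=O(\rho(w)^2)$. Now (25) follows from (26) at $w+d$ and the local Lipschitz continuity of $f$. □

**Theorem 4.1.** *Let $f$ be continuously differentiable and locally $P_*$, with $S^*\ne\emptyset$.*

*(i) The sequence $\{w^k\}$ generated by Algorithm 4.1 converges to a maximally complementary solution $\bar w$.*

*(ii) If Condition 4.1 holds at $\bar w$, there is a constant $C'$ such that $\|w^{k+1}-\bar w\|\le C'\|w^k-\bar w\|^2$ for all large $k$.*

*Proof.* Let $\bar x=\lim x^k$, as in Theorem 3.1. Call $l$ a restart index if $l=0$ or $w^l$ comes from a restart. If $l$ is the last restart index not exceeding $k$, then $\delta_k=2^{l-k}\delta_l$, and (24) gives
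$$\max\{\|w^k-x^l\|,\ \|f(w^k)-f(x^l)\|\}\le2\delta_l=\tfrac12\sqrt{r(x^l)}.\tag{27}$$

(i) If there are infinitely many restarts, (27) shows that $w^k\to\bar x$. Otherwise let $l$ be the last restart index. By (24), $w^k$ converges to a point $\bar w$ with $r(\bar w)=0$.

The sets $\mathcal I(x^k)$ and $\mathcal J(x^k)$ are constant for $k\ge l$. Since $\bar x$ is maximally complementary and $r(x^k)\to0$, they contain $I$ and $J$, respectively. By (27), $\bar w_i>0$ for $i\in\mathcal I(x^l)$, and $f_i(\bar w)>0$ for $i\in\mathcal J(x^l)$. Thus $\bar w$ is maximally complementary, and the two sets equal $I$ and $J$. In particular, $F_k=F_*$ for $k\ge l$.

(ii) Take $U$ and $C$ from Lemma 4.1. Suppose that there are infinitely many restarts, so that $\bar w=\bar x$. Since $\rho(x^l)\le c\,r(x^l)\to0$, there is a restart index $l$ such that:

- $x^k\in U$ for all $k\ge l$;
- $C\rho(x^l)\le\min\{\frac12,\delta_l\}$;
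- the closed ball of radius $2C\rho(x^l)$ around $x^l$ lies in $U$.

For $k\ge l$, the index sets of $x^k$ equal $I$ and $J$. By induction using (25), for every $k\ge l$ the point $w^k$ lies in this ball, $\rho(w^k)\le2^{l-k}\rho(x^l)$, and the left-hand side of (24) is at most $2^{l-k}C\rho(x^l)\le\delta_k$. So no further restart occurs, a contradiction.

Hence the restarts are finite in number. By the proof of (i), for large $k$ we have $F_k=F_*$, $w^k\in U$ and $w^{k+1}=w^k+d^k$. Then $\rho(w^{k+1})\le C\rho(w^k)^2\le\rho(w^k)/2$ for large $k$, and
$$\|w^{k+1}-\bar w\|\le\sum_{j>k}\|d^j\|\le2C\rho(w^{k+1})\le2C^2\|w^k-\bar w\|^2.\qquad\square$$

## 5. Examples of nonconvergence

We now show that the conclusion of Theorem 3.1(i) fails for the algorithm of [22]. In this section $a$, $b$, $p$, $\beta$ and $\theta_k$ are the parameters of that algorithm, with $0<\beta<\min_ia_i$, and its stopping test is omitted.

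On a solvable, continuously differentiable $P_*$ problem, its iterates satisfy $(x^k,y^k)>0$ and
$$\begin{gathered}X^ky^k=\theta_k(a+u^k),\qquad y^k=(1-\theta_k)(f(x^k)+\theta_k^px^k)+\theta_k(b+v^k),\\ \|(u^k,v^k)\|_\infty\le\beta,\qquad1>\theta_k\downarrow0\end{gathered}\tag{28}$$
(see [22, Lemma 2.2 and Theorem 3.2(i)]). There is also a constant $c>0$ such that
$$\theta_{k+1}\ge c\,\theta_k^3\quad\text{for all }k.\tag{29}$$
Indeed, a corrector step of [22] multiplies $\theta_k$ by a factor bounded away from zero. A predictor step covers at most the fraction $1-\theta_k$ of the step to the boundary of the orthant, so $(x^{k+1},y^{k+1})\ge\theta_k(x^k,y^k)$. It then sets $\theta_{k+1}$ equal to $\|(X^{k+1}y^{k+1},\,y^{k+1}-f(x^{k+1}))\|_\infty$, which is at least $(a_1-\beta)\theta_k^3$.

The points of the path (2) at $\theta_k=2^{-k-1}$ also satisfy (28) and (29).

**Theorem 5.1.** *Let $n=2$, $p>0$, $a>0$, $b\in R^2$ and $0<\beta<\min\{a_1,a_2\}$. There is a $C^\infty$ $P_*$-mapping, whose solution set is a line segment, for which no sequence $\{x^k\}$ satisfying (28) and (29) converges. If $p<1$, the mapping can be chosen independently of $p,a,b,\beta$, and with arbitrarily small $\kappa>0$.*

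*Proof.* Let $A>0$ and $\sigma\in(0,\frac12]$, to be chosen below. Take $L$ with $\log L>\max\{3,2A\}$, and define, for $t\neq0$,
$$\ell(t)=\log\log\log(L+t^{-2}),\quad\chi(t)=t\exp(A\sin\ell(t)),\quad\phi(t)=t\exp(-t^{-2}),$$
with $\chi(0)=\phi(0)=0$. Put
$$f_1(x)=\phi(x_1+x_2-\sigma),\qquad f_2(x)=\chi(f_1(x)).$$
Both components have the sign of $x_1+x_2-\sigma$. Hence $S^*=\{x\ge0:x_1+x_2=\sigma\}$.

The functions $(t\,d/dt)^j\ell$, $j\ge1$, are bounded, so $\chi^{(j)}(t)=O(|t|^{1-j})$. Each $\phi^{(j)}$ is $\phi$ times a polynomial in $1/t$. By the chain rule, every derivative of $\chi\circ\phi$ is $O(|\phi(t)|\,|t|^{-q})$ near zero for some $q$, and so tends to zero there. Thus $f$ is $C^\infty$.

Since $|t\ell'(t)|\le2/\log L$, the difference quotients of $\chi$ lie between $(1+\kappa)^{-1}$ and $1+\kappa$, where
$$1+\kappa=\exp(A)/(1-2A/\log L).$$
As $\phi$ is increasing, the two products in (1) have the form $\xi_1$ and $\nu\xi_2$, with $\xi_1+\xi_2\ge0$ and $(1+\kappa)^{-1}\le\nu\le1+\kappa$. So $f$ is $P_*(\kappa)$ on $R^2$. Note that $\kappa\to0$ as $A\to0$.

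Suppose that $x^k\to\bar x$. By (28), $\bar x\in S^*$, and
$$(1-\theta_k)f_i(x^k)=\theta_k\frac{a_i+u_i^k}{x_i^k}-\theta_k(b_i+v_i^k)-(1-\theta_k)\theta_k^px_i^k.\tag{30}$$
Whenever $f_1(x^k)\ne0$, put $\ell_k=\ell(f_1(x^k))$, so that $\log(f_2(x^k)/f_1(x^k))=A\sin\ell_k$.

*Case 1: $p<1$.* Take $\sigma=\frac12$ and any $A>0$. By (30), $f_i(x^k)/\theta_k^p\ge-\bar x_i-o(1)$ for both $i$. Moreover, $f_i(x^k)/\theta_k^p\to-\bar x_i$ if $\bar x_i>0$.

At least one $\bar x_i$ is positive. For the other index $j$, we then have $f_j(x^k)\le\exp(-A)f_i(x^k)<0$ for large $k$, and hence $\bar x_j\ge\exp(-A)\bar x_i>0$. Consequently $f(x^k)/\theta_k^p\to-\bar x<0$, and $A\sin\ell_k$ converges.

*Case 2: $p\ge1$.* Put $a_-=\min_ia_i-\beta$, $a_+=\max_ia_i+\beta$ and $Q=4a_+/a_-$. Choose $A>\log Q$, and choose $\sigma$ so that $2\sigma(\|b\|_\infty+\beta+1)\le a_-/2$. For large $k$ we have $x_i^k\le2\sigma$, and (30) gives
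$$a_-/2\le(1-\theta_k)x_i^kf_i(x^k)/\theta_k\le2a_+,\qquad i=1,2.$$
Thus $|A\sin\ell_k+\log(x_2^k/x_1^k)|\le\log Q$. It follows that $\bar x>0$, and that the upper and lower limits of $A\sin\ell_k$ differ by at most $2\log Q<2A$.

In both cases, $|f_1(x^k)|/\theta_k^{\min\{p,1\}}$ eventually lies between two positive constants. Therefore
$$\ell_k=\log\log\log(1/\theta_k)+o(1).$$
So $\ell_k\to\infty$, and $\ell_{k+1}-\ell_k\to0$ by (29). The sequence $A\sin\ell_k$ then has upper limit $A$ and lower limit $-A$. This contradicts the conclusion of each case. □

For solvable monotone problems and $p<1$, the path (2) converges [21]. Theorem 5.1 shows that this result does not extend to any $\kappa>0$. Ill-behaved central paths with smooth data were constructed earlier, for convex optimization, by Gilbert, Gonzaga and Karas [5].

## 6. Final remarks

A fixed regularized central path of a smooth $P_*$ problem need not have a limit. Moving the anchor, and withdrawing moves that turn out to be premature, gives convergence to a maximally complementary solution for every solvable problem with a continuously differentiable, locally $P_*$ mapping. The algorithms use no knowledge of $\kappa$, of Lipschitz constants, or of the size of a solution.

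The bound (22) concerns the residual and says nothing about the distance to the limit. We do not know whether its dependence on $\varepsilon$ is optimal. The quadratic rate is proved for the companion sequence $\{w^k\}$ only. The parameters were chosen to keep the analysis short, and the algorithms have not been tested numerically.
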